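# Quadratic Weak-to-Strong Generalization, Uniformly in Degree, Width and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ReLU random feature networks on the sphere, Oliveira and Paquette showed that early stopping makes the student error comparable to the square of the teacher error. Their theorem concerns deterministic equivalents, a target of fixed degree, and teacher width $d^\alpha$ with $d\to\infty$. We prove a quadratic law for the random network that is uniform in the degree, the width and the dimension. For a harmonic target of any even degree $k$, in any dimension $d\ge2$, the student error is $(1+o(1))$ times the squared teacher error as the width $m$ grows, provided that $\binom{k+d-1}{k}\le m^{1-\varepsilon}$. The constant one is optimal, and the condition cannot be relaxed beyond the $\varepsilon$. Linear targets are covered in all sufficiently large dimensions. We also determine the expected teacher error up to absolute constants, and show that the law holds even where the Gaussian prediction for the teacher is asymptotically wrong.

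## 1 Introduction

How complicated can a target be before a student stops squaring its teacher's error? *Weak-to-strong generalization* (WTS) occurs when a large model, trained only on the predictions of a small one, outperforms it (Burns et al., 2024). Medvedev et al. (2025) exhibited WTS in random feature networks and showed that the improvement is at most quadratic. Oliveira and Paquette (2026, Theorem 2) found that ReLU networks reach this order. They treat a harmonic target of fixed degree and a width polynomial in a diverging dimension, under a Gaussian universality assumption.

A teacher of width $m$ can learn far more than harmonics of bounded degree. In fixed dimension it learns degrees up to about $m^{1/(d-1)}$, and at exponential width it learns degrees proportional to $d$. Two features of the polynomial regime are lost there. Consecutive kernel eigenvalues are no longer separated by a diverging factor, so the student cannot learn the target without also learning the neighbouring degrees. In addition, the harmonics no longer have uniformly bounded higher moments. We show that the quadratic law nevertheless persists almost up to the teacher's capacity.

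**Our contributions.**

- **Quadratic improvement at unbounded degree.** We prove $\mathcal L_{\rm ST}(T)/\mathcal L_{\rm TE}^2\to1$ for the random network, uniformly over dimensions and over even degrees with $\binom{k+d-1}{k}\le m^{1-\varepsilon}$ (Theorem 3). The width may be polynomial, exponential or arbitrarily larger in $d$.
- **The teacher error.** Its expectation agrees with the deterministic equivalent up to absolute constants, for all widths, dimensions and even degrees (Theorem 1).
- **A failure of Gaussian universality.** On the circle the deterministic equivalent is too small by a factor of at least $32/3$ (Proposition 2). The constant one in the quadratic law is unaffected.
- **Mixed targets.** We obtain a WTS guarantee for polynomial targets over the same range of parameters (Corollary 5).

**Related work.** Medvedev et al. (2025) bound $\mathcal L_{\rm ST}/\mathcal L_{\rm TE}$ by $m^{-1/2}$, up to logarithms and constants depending on $d$ and $k$, when $m\gtrsim d^{2k}$. Under a universality ansatz this gives the improvement exponent $1.49$. Ghorbani et al. (2021) describe which degrees a teacher of polynomial width can learn. Misiakiewicz and Saeed (2024) and Defilippis et al. (2024) prove multiplicative deterministic equivalents for one stage of regression. Wu et al. (2026) treat two stages of ridge regression, with an additive error and under a Hanson–Wright type assumption on the features. These results do not give the quadratic law at growing degree.

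Several of our tools have known ancestors.

- The bias–variance viewpoint and the stopping time are those of Oliveira and Paquette.
- The recursion in Appendix B is a rigorous form of the "upper continuous" learning-curve approximation of Sollich and Halees (2002).
- Our cutoff polynomials are sums of squares, in the spirit of the Schur technique surveyed by Krieg and Vybíral (2023).
- Decay of Lagrange functions is known for quasi-uniform points in fixed dimension (Hangelbroek et al., 2010). We need a version for random points that is uniform in $d$.
- Combining such decay with a variance inequality is a standard strategy in stochastic homogenization (Gloria and Otto, 2011).

**Notation.** The constants $c,C$, and those in $\lesssim$ and $\asymp$, are absolute unless a parameter is declared fixed. Unmarked norms and inner products are those of $L^2$ for the uniform probability measure on $\mathbb S^{d-1}$. For a random vector, $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. Given $\varepsilon\in(0,1)$, we write $a\lll b$ if, for every $q$, we have $a\le(\log m)^{-q}b$ once $m\ge m_0(\varepsilon,q)$. The threshold $m_0$ does not depend on the dimension or the degree.

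## 2 Problem setup

Data and feature directions are uniform on $\mathbb S^{d-1}$, with $d\ge2$. The feature with direction $u$ is
$$X_u(x)=\sqrt{2d}\,\langle u,x\rangle_+,\qquad \|X_u\|=1.$$
The factor $\sqrt{2d}$ only changes the unit of time. The operator $K=\mathbb E\,X_u\otimes X_u$ has trace one. It acts as a scalar $\psi_j$ on the $N_j$-dimensional space of harmonics of degree $j$, and $\psi_j>0$ exactly for $j\in\mathcal K=\{0,1,2,4,6,\dots\}$. We work in the closed span of these degrees. The target $f^\star$ has unit norm. We write
$$D_j=\binom{j+d-1}{j}$$
for the dimension of the space of homogeneous polynomials of degree $j$.

**Teacher.** Draw independent directions $u_1,\dots,u_m$ and put $X_i=X_{u_i}$. Let $Q$ be the orthogonal projector onto the complement of $\operatorname{span}(X_1,\dots,X_m)$. The population-optimal teacher is $(I-Q)f^\star$, and
$$\mathcal L_{\rm TE}=\|Qf^\star\|^2.$$

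**Student.** The student is infinitely wide, starts at zero, and follows gradient flow on the teacher's labels. At time $t$ it equals $S_t(I-Q)f^\star$, where $S_t=I-e^{-tK}$. Hence
$$\mathcal L_{\rm ST}(t)=\|e^{-tK}f^\star+S_tQf^\star\|^2.$$

## 3 Deterministic equivalents

The operator $\mathbb EQ$ commutes with the orthogonal group. By Schur's lemma it acts on degree $k$ as a scalar $\ell_k$, which is the expected teacher error for any unit harmonic of that degree. Its deterministic equivalent is
$$\bar\ell_k=\frac{\nu}{\psi_k+\nu},\qquad\text{where}\quad\operatorname{tr}[K(K+\nu)^{-1}]=m.$$
Define the *capacity degree* $J$ as the smallest even $J\ge2$ with $D_J\ge m$.

**Theorem 1 (Teacher error).** *Let $d\ge2$ and $m\ge1$. Let $k$ be even, or let $k=1$ and $d\ge5$. Then, with absolute constants,*
$$\ell_k\asymp\bar\ell_k,\qquad \nu\asymp\frac1{m\,J^{3/2}(1+J/d)^{3/2}}.$$

The proof is in Appendix B. The first comparison cannot be upgraded to asymptotic equality, and linear targets need some restriction on $d$.

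**Proposition 2 (The circle).** *Let $d=2$ and $m\to\infty$.*

1. *For fixed even $k\ge2$, $\liminf\ell_k/\bar\ell_k\ge32/3$.*
2. *For a linear target, $\mathcal L_{\rm TE}\lesssim m^{-5}\log^3m$ with probability tending to one, whereas $\bar\ell_1\asymp m^{-4}$.*

The proof is in Appendix F. This does not contradict the assumption of Oliveira and Paquette, which concerns $d\to\infty$. It shows that a theorem covering all dimensions cannot rest on that assumption.

### 3.1 The bias–variance mechanism

For a unit harmonic target of degree $k$,
$$\mathbb E\mathcal L_{\rm ST}(t)=\big(\ell_k+(1-\ell_k)e^{-\psi_kt}\big)^2+V_k(t),\qquad V_k(t)=\operatorname{Var}(S_tQf^\star).\tag{3.1}$$
The inner product of the student's residual with $f^\star$ is $e^{-\psi_kt}+(1-e^{-\psi_kt})\mathcal L_{\rm TE}\ge\mathcal L_{\rm TE}$. This gives the known quadratic floor, for every draw of the features:
$$\mathcal L_{\rm ST}(t)\ge\mathcal L_{\rm TE}^2\qquad\text{for all }t\ge0.\tag{3.2}$$
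To reach the floor, the variance must be $o(\ell_k^2)$ at a time when the exponential has died out.

## 4 Optimal quadratic improvement

Fix $\varepsilon\in(0,1)$. Call a degree *admissible* if it is even, or if it equals $1$ and $d\ge d_0(\varepsilon)$. The constant $d_0(\varepsilon)\ge5$ is chosen in Appendix D.4.

**Theorem 3 (Uniform quadratic improvement).** *For every $\varepsilon\in(0,1)$ and $q>0$ there is $m_0$ with the following property. Let $d\ge2$ and $m\ge m_0$, and let $f^\star$ be a unit spherical harmonic of admissible degree $k$ with*
$$D_k\le m^{1-\varepsilon}.\tag{4.1}$$
*Set $T=(\log m+\log\bar\ell_k^{-1})/\psi_k$. Then*
$$\ell_k^2\le\mathbb E\mathcal L_{\rm TE}^2\le\mathbb E\inf_{t\ge0}\mathcal L_{\rm ST}(t)\le\mathbb E\mathcal L_{\rm ST}(T)\le\big(1+(\log m)^{-q}\big)\ell_k^2.$$
*In particular, along any sequence of such $(d,k,m)$ with $m\to\infty$,*
$$\frac{\mathcal L_{\rm TE}}{\ell_k}\to1\qquad\text{and}\qquad\frac{\mathcal L_{\rm ST}(T)}{\mathcal L_{\rm TE}^2}\to1\qquad\text{in probability.}$$

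The proof is in Appendix E. The exponent in (4.1) is sharp. If $D_k\ge m$, then $\psi_k\lesssim\nu$ by Lemma A.1, so Theorem 1 and (3.2) make both expected errors of order one at all times.

The table lists three special cases, with $\alpha,a,b$ fixed and $h(a)=(1+a)\log(1+a)-a\log a$. In each, the student error is asymptotic to the square of the teacher error.

| Regime | Teacher error $\ell_k$ |
|---|---|
| $k$ fixed, $m=d^\alpha$, $\alpha>k$ | $\asymp d^{k-\alpha}$ |
| $k\sim ad$, $m=e^{bd}$, $b>h(a)$ | $e^{-(b-h(a)+o(1))d}$ |
| $d$ fixed, $k\asymp m^a$, $0\le a<1/(d-1)$ | $\asymp(k/m^{1/(d-1)})^{d+2}$ |

The first row is the setting of Oliveira and Paquette, with the same stopping time. Their remaining case $\alpha\le k$ follows, in expectation, from Theorem 1 and (3.2).

### 4.1 Concentration below capacity

Let $(Ag)(u)=\langle X_u,g\rangle$. This operator is self-adjoint and scalar on each degree, and $A^2=K$. Put $M=AQA$. Below capacity, the eigenvalues $\psi_j\ell_j$ of $\mathbb EM$ have order $\nu$. The main estimate says that the fluctuations there are much smaller.

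**Proposition 4.** *Let $j\in\mathcal K$ satisfy $D_j\le m^{1-\varepsilon/2}$, and let $\Pi$ project onto the degrees in $\mathcal K$ that are at most $j$. For every unit harmonic $f$ of admissible degree at most $j$,*
$$\operatorname{Var}(\Pi Mf)\lll\nu^2.$$

There are two arguments. When $J\le d^{1.001}$, we prove a fourth-moment bound for teachers with a large ridge penalty and extrapolate to zero penalty (Appendix C). When $J>d^{1.001}$, the Gram matrix bound is too weak for extrapolation. We show instead that the effect of one feature is confined to two small antipodal caps, which harmonics below capacity barely see (Appendix D).

## 5 Mixed targets

**Corollary 5.** *Let $k$ be admissible and satisfy (4.1). Let $f^\star=\sum_{i\le k}f_i^\star$ have only admissible harmonic components, and put $T'=5\log m/\psi_k$. Then*
$$0\le\mathbb E\mathcal L_{\rm ST}(T')-\sum_i\ell_i^2\|f_i^\star\|^2\lll\bar\ell_k\,\mathbb E\mathcal L_{\rm TE}.$$
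*Hence $\mathbb E\mathcal L_{\rm ST}(T')\lesssim\bar\ell_k\,\mathbb E\mathcal L_{\rm TE}$ for $m\ge m_0(\varepsilon)$.*

This extends the mixed-target guarantee of Oliveira and Paquette to growing degree. For fixed $d$ and $k$ it gives
$$\mathbb E\mathcal L_{\rm ST}(T')\asymp(\mathbb E\mathcal L_{\rm TE})^2\asymp m^{-2(d+2)/(d-1)}.$$

## 6 Conclusions and further discussion

An early-stopped student squares the teacher's error for even harmonic targets almost up to capacity. This requires neither a high dimension, nor a spectral gap, nor an accurate Gaussian model.

Some questions remain. We do not treat the transition window $m^{1-o(1)}\le D_k<m$, or the student for linear targets in small dimension. The relative error in Theorem 3 is smaller than every power of $1/\log m$, and we expect it to be a power of $1/m$. Other activations and finite students are not considered.

# Supplementary material

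Appendix A collects spectral and probabilistic estimates, and Appendix B treats the teacher. Appendices C and D prove Proposition 4, from which Appendix E deduces the student error. Appendix F treats the circle. In Appendices C–E, $m$ is larger than a constant that does not depend on $d$ or the degree.

## A Preliminaries

### A.1 Harmonic spectrum

Put $n=d-1$. We use the standard formulas for the ReLU kernel (Bach, 2017a, Appendix D; Cho and Saul, 2009). The $\psi_j$ decrease along $\mathcal K$, with $\psi_0\asymp1$, $\psi_1=1/(2d)$, and
$$\psi_j^{-1}=c_d\left(\frac{\Gamma((j+d+1)/2)}{\Gamma((j-1)/2)}\right)^2\qquad(j\text{ even}).\tag{A.1}$$
With $t=\langle u,v\rangle$,
$$\langle X_u,X_v\rangle=\frac t2+\frac{\sqrt{1-t^2}+t\arcsin t}{\pi}=\frac t2+\sum_{i\ge0}\kappa_it^{2i},\qquad\kappa_i\asymp(1+i)^{-5/2}.\tag{A.2}$$

Let $\tau(j)=\sum_{i>j}N_i\psi_i$ and $\mathcal N(\lambda)=\operatorname{tr}[K(K+\lambda)^{-1}]$. Define $\nu(y)$ and $J(y)$ for real $y>0$ by putting $y$ in place of $m$.

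**Lemma A.1.**

1. *For $j\in\mathcal K$,*
$$\tau(j)\asymp(1+j)^{-3/2}(1+j/d)^{-3/2},\qquad\frac{\tau(j)}{\min(j+1,d)}\lesssim\psi_jD_j\lesssim\tau(j).$$
2. *For integers $a,j\ge1$, $D_{aj}/D_j\ge D_a/d$. The right side is at least $a/2$, and at least $a^4/120$ if $d\ge5$. Moreover $D_{aj}\ge D_j^{33}$ if $a\ge C(1+j/d)^{33}$.*
3. *We have $y\nu(y)\asymp\tau(J(y))$. For $a\ge1$, $\nu(ay)\gtrsim a^{-4}\nu(y)$ and $\mathcal N(a\lambda)\lesssim a^{-1/4}\mathcal N(\lambda)$.*

*Proof.* (1) For even $j\ge2$, (A.1) and $N_j=\frac{2j+d-2}{j}\binom{j+d-3}{j-1}$ give
$$\frac{N_{j+2}\psi_{j+2}}{N_j\psi_j}=\frac{2j+d+2}{2j+d-2}\cdot\frac{(j+d-1)(j+d-2)}{(j+d+1)^2}\cdot\frac{(j-1)^2}{(j+1)(j+2)}.$$
The logarithm is $\frac4{2j+d}-\frac5{j+d}-\frac5j+O(j^{-2})$, uniformly in $d$. Since $N_2\psi_2\asymp1$, summing over even degrees gives $N_j\psi_j\asymp j^{-5/2}(1+j/d)^{-3/2}$. The estimate of $\tau$ follows.

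Next, $D_j=N_j+N_{j-2}+\cdots$, the $N_j$ are nondecreasing, and $D_{j-2}/D_j\ge1-2n/j$. Hence $\max(1,j/2n)\le D_j/N_j\le j/2+1$, which gives the second estimate. The cases $j=0,1$ are immediate.

(2) The product $D_{aj}/D_j=\prod_{i=1}^n\frac{aj+i}{j+i}$ increases with $j$ and equals $D_a/d$ at $j=1$. Keeping its first factor, or its first four, gives the lower bounds.

For the last claim put $z=j/n$, and let $z_0$ be a small absolute constant. If $z\ge z_0$, compare $D_{aj}\ge(1+az)^n$ with $D_j\le(e(1+z))^n$. If $z<z_0$, compare $D_{66j}\ge(66z)^{-66j}$ with $D_j\le(2e/z)^j$.

(3) Always $y\nu(y)\le1$, so for the upper bound assume $J(y)\ge18$. Let $j$ be the largest even integer with $8j\le J(y)-2$. By (2), $D_j<y/4$, so at most $D_j+d\le y/2$ eigenvalues have degree at most $j$. The equation for $\nu(y)$ gives $y\le y/2+\tau(j)/\nu(y)$, as required.

For the lower bound take $j=aJ(y)$, with $a$ a large absolute integer. From $y\ge\tau(j)/(\psi_j+\nu(y))$ we get
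$$y\nu(y)\ge\tau(j)-y\psi_j\ge(1-C/a)\tau(j)\gtrsim\tau(J(y)).$$
Finally, $J(ay)\le\lceil2a\rceil J(y)$ by (2). This gives the bound on $\nu(ay)$, and inverting it gives the bound on $\mathcal N$. ∎

In particular $\nu\gtrsim m^{-4}$. For fixed $d$,
$$\psi_j\asymp(1+j)^{-d-2},\qquad m\asymp J^{d-1},\qquad\nu\asymp J^{-d-2}.\tag{A.3}$$

### A.2 Duality, cutoffs and sampling

Let $\mathcal H$ be the range of $A$, with norm $\|Ag\|_{\mathcal H}=\|g\|$. It is the reproducing kernel Hilbert space of (A.2). A vector $g$ is orthogonal to $X_u$ exactly when $Ag$ vanishes at $u$. Therefore
$$\langle f,Mf\rangle=\sup\{\langle h,f\rangle^2:\ \|h\|_{\mathcal H}\le1,\ h(u_1)=\dots=h(u_m)=0\}.\tag{A.4}$$
For a unit target of degree $k$ this equals $\psi_k\mathcal L_{\rm TE}$.

For a finite set $W$ and $r\ge1$, take an orthonormal basis $(\varphi_a)$ of the homogeneous polynomials of degree $r$ that vanish on $W$. Put
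$$\chi_{W,r}=D_r^{-1}\sum_a\varphi_a^2.$$
This even polynomial has degree at most $2r$, vanishes on $W$, and has mean at least $1-|W|/D_r$. By the addition theorem it takes values in $[0,1]$. If $W$ has a rotation-invariant law, then for every $x$,
$$\mathbb E[1-\chi_{W,r}(x)]\le\mathbb E|W|/D_r.\tag{A.5}$$

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied coordinatewise. If $Z$ is a symmetric Hilbert-valued function of $u_1,\dots,u_i$, and $Z'$ does not depend on $u_i$, then
$$\operatorname{Var}Z\le i\,\mathbb E\|Z-Z'\|^2.\tag{A.6}$$

Write $X_u=X_u^e+X_u^o$ for the even and linear parts of a feature. Let $G^e$ be the Gram matrix of $X_1^e,\dots,X_m^e$; the full Gram matrix dominates it. Put
$$\Theta=8\,\nu\Big(\frac m{400\log m}\Big),\qquad\text{so that}\quad\nu\le\Theta\lesssim\nu\log^4m,\qquad m\Theta\lesssim\log m.$$
Call a finite set $U$ of directions *good* if
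$$\|h\|^2\le\Theta\|h\|_{\mathcal H}^2+\frac{16}m\sum_{v\in U}h(v)^2\qquad\text{for all }h\in\mathcal H.\tag{A.7}$$
Supersets of good sets are good. If the teacher's directions are good, then $\|M\|\le\Theta$.

**Lemma A.2.** *For large $m$, each of the following has probability at least $1-m^{-30}$.*

1. *The first $\lceil m/2\rceil$ directions form a good set.*
2. *$G^e\succeq\lambda_0I$, where $\lambda_0=c\,\tau(J)(1+J/d)^{-99}\gtrsim J^{-102}$.*

*Proof.* (1) By symmetry, $\langle X_u,(K+\lambda)^{-1}X_u\rangle=\mathcal N(\lambda)$ for every $u$. Proposition 1 of Bach (2017b) then states the following. If $m'\ge5\mathcal N(\lambda)\log(16\mathcal N(\lambda)/\delta)$, then with probability at least $1-\delta$, every unit $\phi$ admits $\beta\in\mathbb R^{m'}$ with
$$|\beta|^2\le4/m',\qquad\Big\|A\phi-\sum_{i\le m'}\beta_iX_i\Big\|^2\le4\lambda.$$
Take $m'=\lceil m/2\rceil$, $\lambda=\Theta/8$ and $\delta=m^{-30}$. Pairing with $A^{-1}h$ and maximizing over $\phi$ gives (A.7).

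(2) Take $j=aJ$ with $a=\lceil C(1+J/d)^{33}\rceil$, so that $D_j\ge m^{33}$. The matrix $G^e$ dominates the Gram matrix of the components of degree above $j$. That matrix has diagonal $\tau(j)$, and each off-diagonal entry has second moment at most $\psi_j\tau(j)$. By Markov's inequality, its off-diagonal part has Hilbert–Schmidt norm above $\tau(j)/2$ with probability at most $4m^2\psi_j/\tau(j)\lesssim m^{-31}$. ∎

## B Teacher error scaling

*Proof of Theorem 1.* The estimate of $\nu$ is Lemma A.1. Let $Q_i$ and $\ell_k(i)$ refer to the first $i$ features. Put $p_i=\|Q_iX_{i+1}\|^2$ and
$$\bar p_i=\mathbb Ep_i=\sum_jN_j\psi_j\ell_j(i)>0.$$
By rotation invariance, $p_i$ is independent of $u_{i+1}$. For a unit harmonic $f$ of degree $k$, with the convention $0/0=0$,
$$\ell_k(i)-\ell_k(i+1)=\mathbb E\frac{\langle f,Q_iX_{i+1}\rangle^2}{p_i}.\tag{B.1}$$

**Upper bound.** We have
$$\mathbb E[\langle f,Q_iX_{i+1}\rangle\langle f,X_{i+1}\rangle]=\psi_k\ell_k(i),\qquad\mathbb E[p_i\langle f,X_{i+1}\rangle^2]=\bar p_i\psi_k.$$
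By Cauchy–Schwarz, (B.1) is at least $\psi_k\ell_k(i)^2/\bar p_i$. Thus $\ell_k(i+1)\le\ell_k(i)/(1+\psi_k\ell_k(i)/\bar p_i)$. By induction, for every $k\in\mathcal K$,
$$\ell_k(i)\le\frac1{1+\psi_ks_i},\qquad s_i=\sum_{l<i}\frac1{\bar p_l}.$$

The numbers $z_{ij}=\psi_j\ell_j(i)/\bar p_i$ satisfy $\sum_jN_jz_{ij}=1$. Hence
$$z_{ij}\le\min\Big\{1,\frac{\psi_j(s_{i+1}-s_i)}{1+\psi_js_i}\Big\}\le\log_2\frac{1+\psi_js_{i+1}}{1+\psi_js_i}.$$
Multiply by $N_j$ and sum over $j$ and $i<m$. By Lemma A.1(3),
$$m\le\sum_jN_j\log_2(1+\psi_js_m)=\frac1{\log2}\int_1^\infty\mathcal N(a/s_m)\frac{da}a\le C\mathcal N(1/s_m).$$
So $1/s_m\le\nu(m/C)\lesssim\nu$, and $\ell_k\lesssim\bar\ell_k$.

**Lower bound for $d\ge5$.** Let $i\le2m$. Projecting all features onto degrees above $j$ can only decrease $p_i$. The projected $X_{i+1}$ has squared norm $\tau(j)$. Its component in any fixed $i$-dimensional subspace has mean square at most $i\psi_j$. Therefore
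$$\mathbb P(p_i<\tau(j)/2)\le2i\psi_j/\tau(j)\lesssim m/D_j.$$
For $j=2^aJ$ this is $O(16^{-a})$ by Lemma A.1(2), while $\tau(j)\gtrsim8^{-a}\tau(J)$. Summing over $a\ge0$ gives $\mathbb E[1/p_i]\lesssim1/\tau(J)$. In particular the features are almost surely linearly independent.

Expand $I-Q_{i+1}$ in the features and their dual basis, whose last vector is $Q_iX_{i+1}/p_i$. Exchangeability gives
$$1-\ell_k(i+1)=(i+1)\,\mathbb E\frac{\langle f,Q_iX_{i+1}\rangle\langle f,X_{i+1}\rangle}{p_i}.$$
By Cauchy–Schwarz and (B.1),
$$(1-\ell_k(i+1))^2\le(i+1)^2\big(\ell_k(i)-\ell_k(i+1)\big)\,\psi_k\,\mathbb E[1/p_i].$$
Summing over $m\le i<2m$ gives $\ell_k\gtrsim(1-\ell_k)^2\nu/\psi_k$. Hence $\ell_k\gtrsim\bar\ell_k$.

**Lower bound for $d\le4$ and even $k$.** Take $h=\chi_{W,4J}f$ with $W=\{u_1,\dots,u_m\}$. Since $D_{4J}\ge2m$, (A.5) gives $\mathbb E\langle h,f\rangle\ge1/2$. The polynomial $h$ is even, has degree at most $k+8J$, and has $\|h\|\le1$. So $\|h\|_{\mathcal H}^2\le1/\psi_{k+8J}$. By (A.4) and (A.3),
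$$\ell_k\ge\frac{\psi_{k+8J}}{4\psi_k}\gtrsim\min(1,\nu/\psi_k).\qquad∎$$

## C Proof of Proposition 4 when $J\le d^{1.001}$

Here and in Appendix D, the rank of $\Pi$ satisfies $N_\Pi\le2m^{1-\varepsilon/2}$.

In the present regime $\log m\lesssim d\log d$, so $d$ is large. Since $D_{4i}/D_i\ge d^3/24\ge400\log m$ for all $i\ge1$, we have $J\le4J(m/(400\log m))$. Write $\tau=\tau(J)$. Lemma A.1 gives
$$m\Theta\asymp\tau\log m,\qquad\Theta\mathcal N(\Theta)\lesssim\tau,\qquad\lambda_0\gtrsim\tau(\log m)^{-0.1}.\tag{C.1}$$
For the last bound, either $J\le d+1$, or else $m>2^n$ and $(1+J/d)^{99}\lesssim d^{0.099}$.

### C.1 A teacher with a large ridge

Put $\rho_*=\tau(\log m)^{0.6}$ and fix $\rho\in[\rho_*,2\rho_*]$. Define
$$R_i=\Big(I+\rho^{-1}\sum_{l\le i}X_l\otimes X_l\Big)^{-1},\qquad R_{i-1}-R_i=\frac{R_{i-1}X_i\otimes R_{i-1}X_i}{\rho+\langle X_i,R_{i-1}X_i\rangle}.\tag{C.2}$$
Suppose the first $i$ directions are good. As $\rho\le m\Theta/16$, (A.7) gives $K\preceq\Theta R_i^{-1}$, and so $R_i\preceq2\Theta(K+\Theta)^{-1}$. Hence
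$$\|AR_iA\|\le\Theta,\qquad\langle X_u,R_iX_u\rangle\le2\Theta\mathcal N(\Theta)\lesssim\tau\quad\text{for all }u.\tag{C.3}$$

**Lemma C.1.** *If $P$ is a rotation-invariant projector of finite rank $N\ge1$, then*
$$\mathbb E\|PAR_{m-1}X_m\|^4\le9N^2\Theta^4.$$

*Proof.* Put $Y_i(u)=\|PAR_iX_u\|\le1$ and $F_i=\mathbb EY_i(u)^4$. By symmetry, expectations over the features do not depend on $u$, so we may average them over a uniform $u$.

Let $\lceil m/2\rceil<i<m$. On the good event, $\mathbb E_uY_i(u)^2=\|PAR_iA\|_{\rm HS}^2\le N\Theta^2$. Therefore $\mathbb EY_i(u)^2\le2N\Theta^2$.

Write $v=u_i$, $Y=Y_{i-1}$, and $b(u,v)=|\langle X_u,R_{i-1}X_v\rangle|/\rho$. The function $b$ is symmetric. On the good event, (C.1) and (C.3) give
$$b\le1,\qquad\mathbb E_v\,b(u,v)^2=\frac{\|AR_{i-1}X_u\|^2}{\rho^2}\le\frac{C\Theta\tau}{\rho^2}\le\frac1{20m}.$$
By (C.2), $|Y_i(u)-Y(u)|\le b(u,v)Y(v)$. Consequently
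$$(Y_i(u)^2-Y(u)^2)^2\le b(u,v)^2\big(3Y(u)^4+6Y(v)^4\big).$$
Integrate the first term over $v$ and the second over $u$. Then (A.6) gives $\operatorname{Var}(Y_i(u)^2)\le\frac12F_{i-1}+m^{-29}$, so
$$F_i\le4N^2\Theta^4+\tfrac12F_{i-1}+m^{-29}.$$
Iterate from $F_{\lceil m/2\rceil}\le1$ and use $\Theta^4\gtrsim m^{-16}$. ∎

Let $f$ have degree $k$. By (A.6) and (C.2),
$$\operatorname{Var}(\Pi AR_mAf)\le\frac m{\rho^2}\,\mathbb E\big[\langle f,AR_{m-1}X_m\rangle^2\,\|\Pi AR_{m-1}X_m\|^2\big].$$
By Schur's lemma, the right side is the same for all unit $f$ of degree $k$. Average it over an orthonormal basis of that degree. Then apply Cauchy–Schwarz and Lemma C.1, once to the degree-$k$ projector and once to $\Pi$. The factor $N_k$ cancels, leaving
$$\operatorname{Var}(\Pi AR_mAf)\le\frac{9mN_\Pi\Theta^4}{\rho^2}\lesssim m^{-\varepsilon/2}\nu^2\log^4m.\tag{C.4}$$

### C.2 Extrapolation to zero ridge

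Write $R(\rho)$ for $R_m$. Let $r=\lfloor\varepsilon\log m/20\rfloor$, and let $\rho_i=\rho_*(1+i/r)$ for $1\le i\le r$. Partial fractions give
$$\widetilde Q:=\prod_{i=1}^rR(\rho_i)=\sum_{i=1}^r\beta_iR(\rho_i),\qquad\beta_i=\prod_{l\ne i}\frac{\rho_l}{\rho_l-\rho_i}.$$
The coefficients satisfy
$$\sum_i|\beta_i|\le\sum_i\frac{(2r)^{r-1}}{(i-1)!\,(r-i)!}\le(4e)^r\le m^{\varepsilon/8}.$$
By (C.4) and the triangle inequality, $\operatorname{Var}(\Pi A\widetilde QAf)\lesssim m^{-\varepsilon/4}\nu^2\log^4m$.

Both $\widetilde Q$ and $Q$ are the identity on the null space of $\sum X_l\otimes X_l$. On the two events of Lemma A.2, the other eigenvalues of this operator are at least $\lambda_0$. Thus
$$0\preceq\widetilde Q-Q\preceq\Big(1+\frac{\lambda_0}{2\rho_*}\Big)^{-(r-1)}R(\rho_r).$$
By (C.1) and (C.3),
$$\|A(\widetilde Q-Q)A\|\le\Theta\exp\big(-c\varepsilon(\log m)^{0.3}\big)\lll\nu.$$
Off these events the norm is at most one, and they fail with probability at most $2m^{-30}$. Hence $\operatorname{Var}(\Pi Mf)\lll\nu^2$. ∎

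## D Proof of Proposition 4 when $J>d^{1.001}$

Put
$$\omega=J/n,\qquad\eta=\varepsilon/20,\qquad r=\lceil\omega^{1-2\eta}\rceil,\qquad\rho=m^{1/4}\Theta.$$
Since $m\le(J+1)^n$, both $J$ and $\omega$ tend to infinity with $m$. From $D_{J-2}<m\le D_J$ we get
$$\omega\ge J^{1/1001},\qquad(\omega/2)^n\le m\le(3\omega)^n,\qquad d\lesssim\log m\le J^2.\tag{D.1}$$
Because $\Theta\lesssim\nu\log^4m$, it suffices to prove $\operatorname{Var}(\Pi Mf)\lll\Theta^2$.

Let $\mathcal H^e$ be the even part of $\mathcal H$. Multiplication by an even polynomial of degree $b$ shifts harmonic degrees by at most $b$. By (A.3) it is therefore bounded on $\mathcal H^e$, for each $d$.

### D.1 Localization

For a good set $U$, define on $\mathcal H^e$
$$\langle g,h\rangle_\rho=\langle g,h\rangle_{\mathcal H}+\rho^{-1}\sum_{v\in U}g(v)h(v).$$
By (A.7), $\|h\|^2\le\Theta\|h\|_\rho^2$. Put $\zeta_s=\omega^{-\eta s/2}+m^{-\eta/2}$.

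**Lemma D.1.** *Fix an integer $s\ge1$, and let $m\ge m_0(\varepsilon,s)$. Let $\chi$ be an even polynomial of degree at most $2sr$ with $0\le\chi\le1$. If $w\in\mathcal H^e$ satisfies $\langle w,\chi^{2i}w\rangle_\rho=0$ for $1\le i\le s$, then*
$$\|\chi^sw\|\le C_s\,\zeta_s\sqrt\Theta\,\|w\|_\rho.$$

*Proof.* Let $\Lambda=K^{-1}$ on even polynomials, and write $\operatorname{ad}Z=\chi Z-Z\chi$. We first show that for $1\le l\le s$,
$$|\langle g,(\operatorname{ad}^l\Lambda)h\rangle|\le C_s\zeta_l\|g\|_\rho\|h\|_\rho.\tag{D.2}$$
It suffices to prove this for polynomials, since the form then extends by density.

*Step 1: blocks.* Split the even degrees into consecutive intervals of length $b=2s^2r$, which we call blocks. Let $Z$ be scalar on each degree. On functions from one block,
$$\operatorname{ad}^lZ=\sum_i(-1)^i\binom li\chi^{l-i}Z\chi^i$$
has range in that block and its two neighbours. Its norm there is at most $2^l$ times the largest absolute eigenvalue of $Z$ on these three blocks.

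A polynomial of degree less than $l/2$ in the spherical Laplacian is a differential operator of order less than $l$. It is therefore annihilated by $\operatorname{ad}^l$. So for each block we may subtract from $\Lambda$ such a polynomial of our choice.

*Step 2: low blocks.* Let $j_0$ be the smallest even integer with $j_0\ge J\omega^{-\eta}$. Then $bd/j_0\le C_s\omega^{-\eta}$. For a block starting below $j_0/2$ we subtract nothing, and the norm is at most $2^l/\psi_{j_0}$. By Lemma A.1 and (D.1),
$$\frac\Theta{\psi_{j_0}}\le Cd\log^4m\,\frac{D_{j_0}}m\le Cd\log^4m\,(6\omega^{-\eta})^n\le m^{-\eta/2}.$$

*Step 3: high blocks.* Consider a block starting at a degree $j_1\ge j_0/2$. Extend the right side of (A.1) to an analytic function $\Lambda(z)$. Its logarithmic derivative is a difference of two digamma values whose arguments differ by $(d+2)/2$. It is therefore $O(d/\operatorname{Re}z)$ for $\operatorname{Re}z\ge4$. Hence $|\Lambda(z)|\asymp\Lambda(j_1)$ on the disc $|z-j_1|\le j_1/(2d)$.

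With $a=d/2-1$, introduce the variable
$$\xi=\frac{(z+a)^2-(j_1+a)^2}{j_1+a},$$
which is an affine function of the Laplace eigenvalue $z(z+d-2)$. On $|\xi|\le j_1/(2d)$ the inverse $z(\xi)$ is analytic, with $|z(\xi)-j_1|\le|\xi|$. The degrees in the three blocks have $|\xi|\le6b$.

Subtract the Taylor polynomial of $\Lambda(z(\xi))$ of degree $\lceil l/2\rceil-1$. By Cauchy's estimates, the remainder on these degrees is at most
$$C_s(bd/j_1)^{l/2}\Lambda(j_1)\le C_s\omega^{-\eta l/2}\Lambda(j_1).$$
Summing over all blocks with Cauchy–Schwarz gives
$$|\langle g,(\operatorname{ad}^l\Lambda)h\rangle|\le C_s\big(\omega^{-\eta l/2}\|g\|_{\mathcal H}\|h\|_{\mathcal H}+\psi_{j_0}^{-1}\|g\|\|h\|\big).$$
With Step 2, this proves (D.2).

*Step 4: induction.* The binomial theorem for left and right multiplication by $\chi$ gives
$$\Lambda\chi^i=\sum_{l=0}^i(-1)^l\binom il\chi^{i-l}\operatorname{ad}^l\Lambda.$$
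Multiplication by $\chi$ is symmetric for the discrete part of $\langle\cdot,\cdot\rangle_\rho$. Hence
$$0=\langle w,\chi^{2i}w\rangle_\rho=\|\chi^iw\|_\rho^2+\sum_{l=1}^i(-1)^l\binom il\langle\chi^{i-l}w,(\operatorname{ad}^l\Lambda)\chi^iw\rangle.$$
By (D.2), $\|\chi^iw\|_\rho\le C_s\sum_{l=1}^i\zeta_l\|\chi^{i-l}w\|_\rho$. Since $\zeta_l\zeta_{i-l}\le3\zeta_i$, induction on $i$ gives $\|\chi^sw\|_\rho\le C_s\zeta_s\|w\|_\rho$. ∎

### D.2 Even features

In this subsection and the next, $f$ is even. Let $Q^e$ project onto the even functions orthogonal to all the features, and put $M^e=AQ^eA$. Then $0\preceq M^e\preceq M$. We prove
$$\operatorname{Var}(\Pi M^ef)\lll\Theta^2.\tag{D.3}$$

Let $U=\{u_1,\dots,u_{m-1}\}$, with corresponding projector $Q_U^e$, and let $u=u_m$. Put
$$p=\|Q_U^eX_u\|^2,\qquad w=AQ_U^eX_u/\sqrt p,\qquad h=AQ_U^eAf,$$
with $w=0$ if $p=0$. Adding $u$ subtracts $w\otimes w$ from $AQ_U^eA$. By (A.6),
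$$\operatorname{Var}(\Pi M^ef)\le m\,\mathbb E\Big[\frac{h(u)^2}p\,\|\Pi w\|^2\Big].\tag{D.4}$$
The integrand is at most one, so we may assume that $U$ is good, at a cost of $m^{-29}$. Then $\|h\|_{\mathcal H}^2\le\Theta$ and $\|h\|\le\Theta$.

**The factor $\|\Pi w\|$.** The function $w$ vanishes on $U$ and has $\|w\|_{\mathcal H}\le1$. If $p>0$, every $g\in\mathcal H^e$ vanishing on $U$ satisfies
$$\langle w,g\rangle_{\mathcal H}=g(u)/\sqrt p.\tag{D.5}$$
With $\cos\vartheta=\langle u,x\rangle$, define
$$\chi(x)=1-\Big(\frac{\sin r\vartheta}{r\sin\vartheta}\Big)^{2s}.$$
This is an even polynomial of degree at most $2sr$, with values in $[0,1]$ and $\chi(u)=0$. By (D.5), Lemma D.1 applies to $w$.

The two caps $\{\sin\vartheta\le a\}$ have total measure at most $a^n$. Take $a=\omega^{-1+3\eta}$. Outside the caps, $1-\chi^s\le s\omega^{-2\eta s}$. For the caps themselves, the addition theorem and (D.1) give
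$$\|\Pi\mathbf 1_{\rm caps}\|_{\rm HS}^2\le N_\Pi a^n\le2(3\omega^{-7\eta})^n\le m^{-\eta}.$$
Since $\|w\|\le\sqrt\Theta$, we conclude that
$$\|\Pi w\|\le\|\chi^sw\|+\|\Pi(1-\chi^s)w\|\le C_s\zeta_s\sqrt\Theta.\tag{D.6}$$

**Case 1: large $d$.** Fix $q$. By Lemma A.2 we may also assume $p\ge\lambda_0$. Since $\mathbb E_uh(u)^2\le\Theta^2$, the right side of (D.4) is at most
$$C_s\zeta_s^2\,\frac{m\Theta}{\lambda_0}\,\Theta^2+2m^{-29}\le C_sJ^{104}\zeta_s^2\Theta^2+2m^{-29}.$$
By (D.1) there are $s$ and $d_1$, depending only on $\varepsilon$ and $q$, such that $\zeta_s^2\le J^{-105-2q}$ whenever $d\ge d_1$. For these $d$ the variance is at most $(\log m)^{-q}\Theta^2$.

**Case 2: $d<d_1$.** Constants may now depend on $d_1$. Let $b_u$ be the reproducing kernel at $u$ of the homogeneous polynomials of degree $J$, divided by $D_J$. Then $b_u(u)=1$ and $\mathbb E_ub_u(x)^2=1/D_J\le1/m$. Applying (D.5) to $hb_u$ gives $h(u)^2/p\le\|hb_u\|_{\mathcal H}^2$.

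Split $h=\sum_{i\ge0}h_i$, where $h_i$ has degrees in $[iJ,(i+1)J)$. Each degree occurs in at most three of the products $h_ib_u$. By (A.3),
$$\mathbb E_u\|hb_u\|_{\mathcal H}^2\le\frac3m\sum_i\frac{\|h_i\|^2}{\psi_{(i+2)J}}\lesssim\frac{\|h\|_{\mathcal H}^2+\|h\|^2/\nu}m\lesssim\frac{\Theta\log^4m}m.$$
Taking $s=1$ in (D.6) bounds (D.4) by $C\zeta_1^2\Theta^2\log^4m+m^{-29}$. For bounded $d$, $\zeta_1$ is at most a fixed negative power of $m$. This proves (D.3).

### D.3 Restoring the linear part of the features

For even $f$ it remains to show $\mathbb E\|(M-M^e)f\|^2\lll\Theta^2$. Now let $U=\{u_1,\dots,u_m\}$, and put $\gamma=\langle f,Mf\rangle$ and $\gamma_e=\langle f,M^ef\rangle$. If $U$ is good, then $0\preceq M-M^e\preceq\Theta I$ and $\gamma_e\le\gamma\le\Theta$. Thus
$$\|(M-M^e)f\|^2\le\Theta(\gamma-\gamma_e)\le2\Theta^{3/2}(\sqrt\gamma-\sqrt{\gamma_e}).$$
It therefore suffices to prove
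$$\mathbb E\big[\mathbf 1_{\rm good}(\sqrt\gamma-\sqrt{\gamma_e})\big]\lll\sqrt\Theta.\tag{D.7}$$
We compare both terms with the ridge problem
$$\gamma_\rho=\min_{c\in\mathbb R^m}\Big\{\Big\|Af-\sum_ic_iX_i^e\Big\|^2+\rho|c|^2\Big\}=\max_{h\in\mathcal H^e,\ \|h\|_\rho\le1}\langle h,f\rangle^2.$$
Both expressions equal $\langle Af,(I+\rho^{-1}\sum X_i^e\otimes X_i^e)^{-1}Af\rangle$.

**From $\gamma$ to $\gamma_\rho$.** Let $c$ be the minimizer. If $U$ is good, then $\gamma_\rho\le\Theta$, so $|c|^2\le m^{-1/4}$. Also $\|Qg\|^2\le2d\Theta\|g\|^2$ for linear $g$. Since $Q$ annihilates each $X_i^e+X_i^o$,
$$\sqrt\gamma=\|QAf\|\le\sqrt{\gamma_\rho}+\sqrt{2d\Theta}\,\Big\|\sum_ic_iX_i^o\Big\|.$$
Replacing $u_i$ by $-u_i$ preserves the law of $U$ and the vector $c$, and changes the sign of $X_i^o$. Averaging over these signs gives
$$\mathbb E\Big[\mathbf 1_{|c|^2\le m^{-1/4}}\Big\|\sum_ic_iX_i^o\Big\|^2\Big]\le m^{-1/4}.$$
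As $d\lesssim\log m$, we get $\mathbb E[\mathbf 1_{\rm good}(\sqrt\gamma-\sqrt{\gamma_\rho})_+]\lll\sqrt\Theta$.

**From $\gamma_\rho$ to $\gamma_e$.** Let $U$ be good, and choose $h$ with $\|h\|_\rho\le1$ and $\langle h,f\rangle=\sqrt{\gamma_\rho}$. We modify $h$ so that it vanishes on $U$.

Put $\delta=m^{-1/6}/J$. Let $W$ consist of those $u_i$ with $|\langle u_i,u_l\rangle|>1-\delta^2$ for some $l\ne i$. The cap bound and $m\le(J+1)^n$ give
$$\mathbb E|W|\le m^2(\sqrt2\,\delta)^n\le m(3m^{-1/6})^n.\tag{D.8}$$

We first correct the values on $U\setminus W$. With $L=\lceil2\delta^{-2}\log m\rceil$, set
$$\kappa=\sum_{i\ge L}\kappa_i\asymp L^{-3/2},\qquad\mathsf k(v,x)=\kappa^{-1}\sum_{i\ge L}\kappa_i\langle v,x\rangle^{2i}.$$
Then $\mathsf k(v,v)=1$, and $0\le\mathsf k(v,v')\le m^{-4}$ for $v\in U\setminus W$ and $v'\in U\setminus\{v\}$. Since $\sum_{v\in U}h(v)^2\le\rho$, there is a function $g=\sum_{v\in U\setminus W}\alpha_v\mathsf k(v,\cdot)$ that agrees with $h$ on $U\setminus W$ and satisfies
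$$|\alpha|^2\le2\rho,\qquad\sum_{v\in W}g(v)^2\le2m^{-6}\rho.$$
The kernel (A.2) dominates $\kappa\mathsf k$, and $\Theta\lesssim d^{3/2}J^{-3}m^{-1}\log^4m$. Hence
$$\|g\|_{\mathcal H}^2\le4\rho/\kappa\lesssim m^{-1/4}\log^7m.$$
Together with (A.7), this gives
$$\|h-g\|_\rho\le1+m^{-1/10},\qquad\|g\|\le m^{-1/10}\sqrt\Theta.$$

Let $h_0$ be the $\langle\cdot,\cdot\rangle_\rho$-orthogonal projection of $h-g$ onto the even functions vanishing on $U$. Put $w=h-g-h_0$. By the even version of (A.4), $\langle h_0,f\rangle\le(1+m^{-1/10})\sqrt{\gamma_e}$. Therefore
$$\sqrt{\gamma_\rho}\le\sqrt{\gamma_e}+2m^{-1/10}\sqrt\Theta+|\langle w,f\rangle|.$$
The function $w$ vanishes on $U\setminus W$ and has $\|w\|_\rho\le2$. It is zero if $W$ is empty.

If $n\ge12$, then $\mathbb P(W\ne\emptyset)\lesssim1/m$ by (D.8). So $\mathbb E[\mathbf 1_{\rm good}|\langle w,f\rangle|]\lesssim\sqrt\Theta/m$.

If $n<12$, take $\chi=\chi_{W,r}$. Then $\chi^2w$ vanishes on $U$, so it is $\langle\cdot,\cdot\rangle_\rho$-orthogonal to $w$. Lemma D.1 with $s=1$ gives
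$$|\langle w,f\rangle|\le\|\chi w\|+\|w\|\,\|(1-\chi)f\|\lesssim\sqrt\Theta\,\big(\zeta_1+\|(1-\chi)f\|\big).$$
Here $\zeta_1$ is at most a fixed negative power of $m$. Moreover $D_r\gtrsim m^{1-2\eta}\ge m^{0.9}$ and $\mathbb E|W|\lesssim m^{5/6}$. By (A.5), $\mathbb E\|(1-\chi)f\|^2\lesssim m^{-1/15}$.

This proves (D.7), and with it Proposition 4 for even $f$.

### D.4 Linear targets

Let $f$ be linear, and put $u=u_m$, $h=AQ_{m-1}Af$ and $p=\|Q_{m-1}X_u\|^2$. By (A.6),
$$\operatorname{Var}(\Pi Mf)\le m\,\mathbb E\big[p^{-2}h(u)^2\|\Pi AQ_{m-1}X_u\|^2\big].$$
The integrand is at most one, so we work on the two events of Lemma A.2. There $p\ge\lambda_0$ and $\|h\|\le\Theta$. The linear part $\langle b,\cdot\rangle$ of $h$ thus has $|b|^2\le d\Theta^2$.

Since $f$ is linear, the even part of $h$ is a combination of the functions $AX_i^e$ with $i<m$. It is determined by the conditions $h(u_i)=0$. Solving for it gives
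$$h(u)=\Big\langle b,\ u-\sum_{i<m}\alpha_iu_i\Big\rangle,$$
where $\sum\alpha_iX_i^e$ is the projection of $X_u^e$ onto the span of these $X_i^e$. In particular $|\alpha|^2\le1/\lambda_0$.

Neither $\alpha$ nor $G^e$ changes when a direction $u_i$ is replaced by $-u_i$. Apply Hoeffding's inequality over these signs in each coordinate. Outside an event of probability $m^{-30}$, it gives $|\sum\alpha_iu_i|^2\lesssim d\log m/\lambda_0$, and then $h(u)^2\le J^C\Theta^2$.

On the good event, $\mathbb E_u\|\Pi AQ_{m-1}X_u\|^2\le N_\Pi\Theta^2$. Altogether,
$$\operatorname{Var}(\Pi Mf)\le J^Cm^{-\varepsilon/2}\Theta^2+3m^{-29},$$
with $C$ absolute. By (D.1) there is $d_0(\varepsilon)\ge5$ such that $J^C\le m^{\varepsilon/4}$ for $d\ge d_0(\varepsilon)$. This completes the proof of Proposition 4. ∎

## E Student error scaling: quadratic improvement

Assume (4.1). Let $j$ be the largest degree in $\mathcal K$ with $D_j\le m^{1-\varepsilon/2}$, let $j^+$ be the next degree in $\mathcal K$, and let $\Pi$ be as in Proposition 4. Since $2^{\min(k,n)}\le D_k\le m$, Lemma A.1 gives $\psi_k\gtrsim\tau(k)/(m^{1-\varepsilon}\log m)$. Consequently
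$$\frac{\psi_{j^+}}{\psi_k}\lesssim m^{-\varepsilon/2}\log m,\qquad\frac\nu{\psi_k}\lesssim m^{-\varepsilon}\log m.\tag{E.1}$$
By Theorem 1, $\ell_i\asymp\nu/\psi_i\gtrsim m^{-4}$ for every admissible $i\le k$.

Let $f$ be a unit harmonic of such a degree $i$, and let $t\le\log^2m/\psi_k$. We have $AQf=\pm Mf/\sqrt{\psi_i}$. On the range of $\Pi$ use $S_t^2\preceq tK$, and on its complement use $S_t^2\preceq t^2\psi_{j^+}K$. This gives
$$V_i(t)\le\frac t{\psi_i}\operatorname{Var}(\Pi Mf)+\frac{t^2\psi_{j^+}}{\psi_i}\,\mathbb E\|Mf\|^2.$$
By Lemma A.2, $\mathbb E\|Mf\|^2\le2\Theta^2$. Proposition 4 and (E.1) now yield
$$V_i(t)\lll\frac{\nu^2}{\psi_i\psi_k}\asymp\ell_i\ell_k.\tag{E.2}$$

*Proof of Theorem 3.* We have $\psi_kT\lesssim\log m$ and $e^{-\psi_kT}=\bar\ell_k/m\lesssim\ell_k/m$. By (3.1) and (E.2), $\mathbb E\mathcal L_{\rm ST}(T)-\ell_k^2\lll\ell_k^2$. The other inequalities follow from Jensen's inequality and (3.2).

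The chain of inequalities bounds $\operatorname{Var}\mathcal L_{\rm TE}$ by $(\log m)^{-q}\ell_k^2$. It gives the same bound for the mean of the nonnegative variable $\mathcal L_{\rm ST}(T)-\mathcal L_{\rm TE}^2$. The two limits follow from the inequalities of Chebyshev and Markov. ∎

*Proof of Corollary 5.* Both expected errors are rotation-invariant quadratic forms in $f^\star$, so they are additive over degrees. For $i\le k$ we have $e^{-\psi_iT'}\le m^{-5}\lesssim\ell_i/m$ and $\ell_i\lesssim\bar\ell_k$. Apply (3.1) and (E.2) to each degree, and sum with weights $\|f_i^\star\|^2$. ∎

## F The circle

*Proof of Proposition 2.* For $d=2$ and even $j\ge2$ we have $N_j=2$ and $\psi_j=\psi_0/(j^2-1)^2$. A Riemann sum gives
$$m\sim\int_0^\infty\frac{dz}{1+\nu z^4/\psi_0}=\frac\pi{2\sqrt2}\Big(\frac{\psi_0}\nu\Big)^{1/4}.$$
Hence $\bar\ell_1\asymp m^{-4}$, and $\bar\ell_k\sim(k^2-1)^2\pi^4/(64m^4)$ for fixed even $k$.

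(1) The kinks of the features cut the circle into $m$ antipodal pairs of arcs. Their lengths $s$ are the spacings of $m$ uniform points on a circle of length $\pi$. Thus $\mathbb Es^5\sim120\pi^5/m^5$ and $\mathbb Es^6=O(m^{-6})$.

On each arc the teacher is a combination of $\cos\vartheta$ and $\sin\vartheta$. Consider an arc centred at $\vartheta_0$, and subtract from $f=f^\star$ the combination that matches its value and derivative there. What remains is $\frac12(f''+f)(\vartheta_0)(\vartheta-\vartheta_0)^2+O(s^3)$. The least possible integrated squared error on the arc is therefore
$$(f''+f)(\vartheta_0)^2\,\frac{s^5}{720}+O(s^6).$$
The value $\ell_k$ does not depend on the phase of $f$. Averaging over the phase replaces $(f''+f)^2$ by $(k^2-1)^2$, so
$$\ell_k\ge\frac{2m}{2\pi}\cdot\frac{(k^2-1)^2\,\mathbb Es^5}{720}-O(m^{-5})\sim\frac{(k^2-1)^2\pi^4}{6m^4}.$$
Dividing by $\bar\ell_k$ gives the ratio $64/6=32/3$.

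(2) Let $\delta=m^{-2}\log m$, and fix an arc of length $\pi/4$. Count the pairs $i\le m/2<l$ with $u_i$ in the arc and $|u_i+u_l|\le\delta$. The count has mean $\asymp\log m$ and variance $O(\log m+m^3\delta^2)$. So with probability tending to one, such a pair exists for the arc centred at $e_1$ and for the arc centred at $e_2$. With probability tending to one, all gaps between adjacent directions are also $O(\log m/m)$.

For such a pair, $-u_i$ lies between two adjacent directions $v,v'$ at some distance $s$, and within $\delta$ of one of them, say $v$. Then $-u_i=av+bv'$ with $a,b\ge0$ and $b\lesssim\delta/s$. The function $X_{-u_i}-aX_v-bX_{v'}$ vanishes unless $\langle v,x\rangle$ and $\langle v',x\rangle$ have opposite signs. That set has measure $O(s)$, and on it the function is $O(bs)=O(\delta)$.

The linear function $X_{u_i}-X_{-u_i}$ is therefore within squared distance $O(\delta^2s)=O(m^{-5}\log^3m)$ of the teacher's span. The two directions $u_i$ obtained in this way form a well-conditioned basis of $\mathbb R^2$, so the same bound holds for every unit linear target. ∎
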